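# Distributed Robust Submodular Maximization Against Adaptive Removals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-stage distributed maximization of a monotone submodular function, where each machine sends $k$ elements and $\tau=o(k/\log k)$ elements may be removed. Bogunovic, Mitrović, Scarlett and Cevher obtained factors of about $0.194$ and $0.075$, according to whether the central machine learns the removed set, provided that this set is fixed in advance. We raise both factors to $3/7$ for every number of machines, and to $0.47$ as that number grows. We also handle removals chosen after the output is seen, with a factor tending to $0.39$. Finally, when the removed set is revealed to the central machine, we obtain the factor $0.545$ for any number of adaptive removals, and we prove a nearly matching lower bound on the message size.**

## I. Introduction

Large submodular maximization problems are often solved by splitting the data at random among machines and merging small summaries. Bogunovic et al. [1] showed that this can be done robustly, so that the result keeps a constant fraction of the optimum after some elements fail.

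Their guarantee is much weaker than the centralized factor $0.387$ on which it is built. It also requires the failures to be independent of the random partition. This paper addresses both points in the same model. The asymptotic factors with $m$ machines are as follows.

| Removed set | [1] | Here, all $m$ | Here, $m\to\infty$ |
|---|---|---|---|
| Given, fixed in advance | 0.194 | 3/7 | 0.47 |
| Given, chosen after the first stage | none | 3/7 | 0.47 |
| Unknown, fixed in advance | 0.075 | 3/7 | 0.47 |
| Unknown, chosen after the output | none | 6/17 | 0.39 |

The last entry exceeds even the centralized factor $0.387$. We do not claim that these constants are optimal.

### A. Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be normalized, monotone and submodular. We write $f(Y|X)=f(X\cup Y)-f(X)$ and $x_+=\max\{x,0\}$. Elements with $f(e)=0$ are discarded.

Each element is assigned independently and uniformly to one of $m$ machines. Machine $i$ receives $V_i$, evaluates $f$ only on subsets of $V_i$, and sends $S_i\subseteq V_i$ with $|S_i|\le k$. The central machine receives $P=\bigcup_iS_i$ and returns $W\subseteq P$ with $|W|\le k$.

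A set $E$ with $|E|\le\tau$ is removed. It is either *given* to the central machine or *unknown*. We compare $f(W\setminus E)$ with
$$M=M_E=\max\{f(O):O\subseteq V\setminus E,\ |O|\le k\}.$$
This is at least the benchmark of [1], which allows only $k-\tau$ elements.

Section II describes the algorithm and Section III analyzes it. Section IV treats larger $\tau$ and longer messages.

### B. Related Work

The closest results are those of [1] and of Kazemi et al. [2]. The latter obtain $0.218-\delta$ for a fixed, given $E$, with messages of size $O(k+\tau\log k/\delta^2)$. For an adaptive, given $E$, Avdiukhin et al. [3] obtain a constant factor by broadcasting a common sample. Feldman et al. [4] obtain $0.514$ in polynomial time from a centralized summary of size $O(k\tau)$. The centralized factor $0.387$ for unknown $E$ is due to [5], [6]. Without removals, two rounds give $0.545$ with duplicated data [7], and $1/2-\delta$ with a common sample [8].

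Several ingredients below come from earlier work:

- Tracking whether a machine would select a given element comes from [7], [9].
- Completing part of one machine's greedy solution centrally comes from [7], [10].
- Equalizing the contributions of elements is inspired by the inverse-marginal sampling of [11].
- The filter is a voting variant of sample-and-prune [12].
- Lemma 3.6 is a form of the greedy bound of [13].
- Extending a solution and then subsampling it appears in [14].

The main new step is an analysis of the random partition that holds for all $E$ simultaneously.

## II. D-GUARD Algorithm

Assume $\tau=o(k/\log k)$. Increasing $\tau$ if necessary, assume also $\tau\ge\sqrt k$. Set
$$1/\varepsilon=\big\lfloor (k/(\tau\ln k))^{1/7}\big\rfloor,\qquad h=\lfloor(1-\varepsilon)k\rfloor,$$
$$(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\tau\cdot(\varepsilon^{-1},\varepsilon^{-4},\varepsilon^{-5},\varepsilon^{-6}).$$
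Ties are broken by a fixed order on $V$.

A *selection rule* picks elements from an input $X$ one at a time. The previous picks determine a ranking of the rest of $V$, and the next pick is the highest-ranked remaining element of $X$. A run *examines* $e\in V$ if, at some step, $e$ ranks at least as high as the pick. If no element is left to pick, the run stops and is deemed to examine everything. Thus an element of $X$ is examined exactly when it is picked.

The greedy algorithm is a selection rule, and so is Algorithm 1. Missing greedy picks count as having gain zero.

**Algorithm 1** GUARD$(X,\kappa)$

For $t=1,\dots,\kappa$:
1. Let $\ell_t(e)=\sum_{j<t}\lambda_j f(e\,|\,\{g_j,\dots,g_{t-1}\})$.
2. Pick the remaining $g_t\in X$ that minimizes $(1-\ell_t(e))/f(e)$, and let $\lambda_t$ be the minimum.

Return the picks.

**Algorithm 2** FILTER$(X,b,\eta)$, for a selection rule with at most $L$ picks

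1. Assign the elements of $X$ independently and uniformly to $b$ blocks, and run the rule on each block.
2. Flag each $e\in X$ that at least $\eta b$ of the runs examine.
3. If more than $7bL/\eta$ elements are flagged (an *overflow*), clear the flags.
4. Return all picks and all flagged elements.

**Algorithm 3** First stage, on machine $i$

1. Let $H_i=$ GUARD$(V_i,\kappa_1)$.
2. Let $G_i$ consist of $h+1$ greedy picks from $V_i\setminus H_i$, starting from the empty set.
3. Send $H_i$, $G_i$, and the output of FILTER$(V_i,\lceil32\ln k\rceil,1/4)$ for the rule GUARD$(\cdot,\kappa_3)$.

Steps 1 and 2 together form one selection rule, the *main run* of machine $i$.

**Algorithm 4** Second stage

1. Let $H=$ GUARD$(P,\kappa_4)$. Let $H'$ be its first $\kappa_1$ picks, and let $P'=P\setminus H'$.
2. For each $i$ and $0\le s\le h+1$, form $T_i(s)$ by taking the first $s$ elements of $G_i$ and making $h+1-s$ greedy additions from $P'$. Let $v_i(s)$ be the largest marginal gain remaining in $P'$.
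3. For each $i$, let $a_1\ge\dots\ge a_{h+1}$ be the gains of $G_i$, with $a_0=\infty$ and $a_{h+2}=a_{h+1}$. Take the largest $s$ with $v_i(s)\le a_s$. Let $A_i$ be the first $\min\{s+1,h+1\}$ elements of $G_i$, and set
$$T_i=T_i(s)\cup A_i,\qquad \theta_i=\max\{v_i(s),a_{s+1}\}.$$
4. Let $T_0$ be the most valuable of all the sets $T_i(s)$. While some $e\in P'$ has $f(e|T_0)>f(T_0)/h$, add it. Whenever the size reaches $h+2$, delete the element whose deletion costs least.

Each iteration of step 4 multiplies the value by at least $(1+\frac1h)\frac{h+1}{h+2}=1+\frac1{h(h+2)}$. The value can grow by a factor of at most $h+2$, since it starts at least as large as every singleton value in $P'$. The running time is therefore polynomial.

There are three output rules.

**(i)** Return the best of the sets $(H\cup T_i)\setminus E$, $0\le i\le m$.

**(ii)** Return $H\cup T_I$, where $I$ is uniform on $\{1,\dots,m\}$ with probability $\gamma$, and $I=0$ otherwise. Here $\gamma=4/7$ if $m\le48$, and $\gamma=0.47$ otherwise.

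**(iii)** If $m\le26$, return $H\cup T_0$. Otherwise extend $T_0$ greedily within $P'$ to $T^0=T_0,T^1,\dots,T^J$, where $J=\lceil0.2268h\rceil$. Define a random set
$$\mathcal T=\begin{cases}\emptyset&\text{with probability }0.164,\\ T^t,\ t\text{ uniform on }\{0,\dots,J-1\},&\text{with probability }0.226,\\ T^J&\text{with probability }0.61.\end{cases}$$
Put each $e$ in $\tilde T$ independently with probability $\Pr[e\in\mathcal T]$. Return $H\cup\tilde T$, or $H$ if that set has more than $k$ elements.

For large $k$, all messages and outputs have size at most $k$, because $\kappa_4+\kappa_3\ln k=o(\varepsilon k)$. Also $\mathbb E|\tilde T|\le h+2$, so the exception in (iii) has probability $o(1)$ by Chebyshev's inequality.

## III. Theoretical Guarantees

"With high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly in $f$, $V$ and $m$. We write $x\gtrsim y$ for $x\ge y-O(\varepsilon)M$.

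### A. Preliminaries

**Chain weights.** The chain weights of an ordered set $Y=\{y_1,y_2,\dots\}$ over a base $B$ are $x_{y_j}=f(y_j|B\cup\{y_1,\dots,y_{j-1}\})$. They sum to $f(Y|B)$ and do not increase when $B$ grows. By submodularity,
$$x(Y'):=\sum_{y\in Y'}x_y\le f(Y'|B)\qquad\text{for all }Y'\subseteq Y.\tag{1}$$

**Reference solutions.** For the analysis only, let $K=$ GUARD$(V,\kappa_2)$. Given $E$, put $C=K\setminus E$ and $N=H\setminus E$.

Let $\hat O$ maximize $f(\cdot|C)$ over subsets of $V\setminus K$ of size at most $h$, and let $\Lambda=f(C\cup\hat O)$. Denote the chain weights of $\hat O$ over $C$ by $w$, and over $C\cup A$ by $z^A$. Let $O$ be $\hat O$ without its $\tau$ elements of largest $w$-weight.

The objects $C,O,w,\Lambda$ do not depend on the partition. They depend on $E$ only through $E\cap K$, which has at most $(e/\varepsilon^4)^\tau$ possible values.

For $o\in O$, let $n_o$ be the number of main runs that examine $o$. Put $p_o=n_o/m$ and $q_o=1-p_o$. Let $r_o\in\{0,1\}$ indicate that $o$ is picked by the main run of its own machine. Finally, define
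$$R=\{o\in O\setminus H':r_o=1\},\qquad U_i=\{o\in O:\text{main run }i\text{ does not examine }o\}.$$

**Two functions.** For $x,\theta\ge0$, let
$$\psi(x,\theta)=\sup_{y\ge0}\big[(1-e^{-y})x-y\theta\big],\qquad \varphi(x,\theta)=0.47(x-\theta)_++0.36\,\psi(x,\theta).$$
The function $\psi$ is convex in $\theta$. It vanishes for $x\le\theta$ and equals $x-\theta-\theta\ln(x/\theta)$ for $x>\theta>0$.

### B. Auxiliary lemmas

**Lemma 3.1:** Let $F=$ GUARD$(X,\kappa)$ and $d=|F\cap E|<\kappa$. Every set $Y$ of unexamined elements satisfies
$$f(Y\,|\,F\setminus E)\le\frac{d+|Y|}{\kappa-d}\,f(F\setminus E).$$

*Proof:* We may assume that all $\kappa$ picks were made, since otherwise $Y=\emptyset$. The quantity $\ell_t(e)+\lambda_tf(e)$ equals $1$ for $e=g_t$ and is at most $1$ for lower-ranked $e$. By submodularity it is at least $\ell_{t+1}(e)$. In particular, every $\lambda_t$ is nonnegative.

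Let $F_j=\{g_j,\dots,g_\kappa\}$. The equality for $g_t$ says that its chain weights in the sets $F_j$, multiplied by $\lambda_j$, sum to $1$. Hence, for unexamined $e$,
$$\sum_j\lambda_jf(F_j)=\kappa,\qquad\sum_j\lambda_jf(F_j\setminus E)\ge\kappa-d,\qquad\sum_j\lambda_jf(e|F_j)\le1.$$
With $\lambda=\sum_j\lambda_j$, we get $\lambda f(F\setminus E)\ge\kappa-d$ and
$$\lambda f(Y|F\setminus E)\le\sum_j\lambda_j\big[f(F_j)-f(F_j\setminus E)+f(Y|F_j)\big]\le d+|Y|.\qquad∎$$

Applied to $K$, the lemma shows that any $\tau$ elements of $\hat O$ have marginal value at most $4\varepsilon^4f(C)$ over $C$. Thus $\Lambda\le(1+4\varepsilon^4)M$. Trimming an optimal solution to $h$ elements gives $\Lambda\ge(h/k)M$. Consequently,
$$f(C)+w(O)\gtrsim M,\qquad \max_{o\in O}w_o\le4\varepsilon^4\Lambda/\tau,\qquad w(O\cap H')=O(\varepsilon)M.\tag{2}$$

**Lemma 3.2:** Split a fixed set $X$ uniformly at random among $m$ machines, each running a selection rule. Fix weights $u_e\in[0,u_{\max}]$ on $X$, a number $t>0$, and $\delta$ with $1/\delta\in\mathbb N$. Let $n_e$ count the runs that examine $e$, and let $\Pi$ be the set of all picks. With probability at least $1-\delta^{-1}e^{-\delta t/u_{\max}}$,
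$$(1-\delta)\sum_eu_en_e/m\le(1+\delta)u(\Pi)+t/\delta.$$

*Proof:* Divide the machines into at most $1/\delta$ groups of size at most $\lceil\delta m\rceil$. Simulate the runs of one group in turn. When a run first examines $e\in X$, it asks whether $e$ is on its machine. Call this question *fresh* if no earlier run of the group picked $e$. Given the past, a fresh question has a positive answer with probability at least $1/m$.

Let $Y$ be the total weight of positive answers, and $mZ$ the total weight of fresh questions. Since $e^{-x}\le1-(1-\delta)x$ on $[0,\delta]$, the process $\exp(\delta((1-\delta)Z-Y)/u_{\max})$ is a supermartingale. Hence $(1-\delta)Z\le Y+t$, except with probability $e^{-\delta t/u_{\max}}$.

Each pick causes at most $\delta m$ questions that are not fresh, so these have total weight at most $\delta mY$. Summing over the groups gives the claim. ∎

**Lemma 3.3:** Suppose that every machine runs FILTER with $b\ge4/\eta$. Call an element *popular* if at least $3\eta mb$ of all $mb$ runs examine it.

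(a) Given the partition, each machine overflows with probability at most $2e^{-bL/2}$.

(b) Fix $j$ elements, where $j=1$ or $j\le\eta m/4$. The probability that they lie on distinct machines and are all popular but not flagged in step 2 is at most $e^{-\eta^2bj}$.

*Proof:* For (a), apply Lemma 3.2 to the blocks with $u\equiv1$, $\delta=1/2$ and $t=bL$. This gives $\sum_en_e/b\le7bL$, which rules out an overflow.

For (b), condition on the collection of block contents. The grouping of blocks into machines is then uniformly random. Reveal the $b-1$ companions of each element's block in turn. At most $\eta mb/2$ blocks are unavailable at any step, so at least a $2.5\eta$ fraction of the available blocks examine a popular element. If the element is not flagged, less than a $1.5\eta$ fraction of its companions do. By Hoeffding's inequality for sampling without replacement, this has conditional probability at most $e^{-2\eta^2(b-1)}\le e^{-\eta^2b}$. ∎

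The next lemma lets us ignore the removals and assume that the output contains $C$.

**Lemma 3.4:** With high probability, for all $E$, all $i$ and all $T\subseteq G_i\cup P'$,
$$f(T\cap E\,|\,N)=O(\varepsilon)M,\qquad f((H\cup T)\setminus E)\gtrsim f(N\cup C\cup T).$$

*Proof:* Lemma 3.1 for $H$ gives
$$f(Y|N)=O(\varepsilon)M\qquad\text{whenever }Y\subseteq P\setminus E,\ |Y|\le\kappa_3.\tag{3}$$
The same lemma shows that $G_i\cap E$ has marginal value $O(\varepsilon)M$ over $H_i\setminus E$, as does $P'\cap E$ over $H'\setminus E$. With (3), this proves the first claim.

For the second claim it now suffices to show $f(C|N)=O(\varepsilon)M$. By (3), we need only consider $Z=C\setminus P$. By Lemma 3.3 and a union bound, with high probability every popular element of the fixed set $K$ is sent. Each element of $Z$ is then unexamined by at least a quarter of the blocks.

Let $x$ be the chain weights of $Z$ over $N$. For a block with guard $F$, let $Z_F$ be the part of $Z$ that it does not examine. By (1), Lemma 3.1 and (3),
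$$x(Z_F)\le f(Z_F|F\setminus E)+f(F\setminus E|N)=O(\varepsilon)M.$$
Averaging over the blocks gives $f(Z|N)/4=x(Z)/4=O(\varepsilon)M$. ∎

**Lemma 3.5:** With high probability, the following hold for all $E$.

(a) $\sum_{o\in O}u_o(r_o-p_o)\gtrsim0$ for $u_o=(\min\{w_o,\theta\}-\theta')_+$ and all $0\le\theta'\le\theta\le\infty$.

(b) Let $m\ge2$. For each $i$, let $u^i$ be $(w-\theta)_+$ or $\varphi(z^A,\theta)$, where $\theta\ge0$ and the prefix $A$ of $G_i$ may depend on $i$. Then
$$\frac1m\sum_i\ \sum_{o\in O\setminus(U_i\cup V_i)}u^i_o\Big(r_o-\frac{n_o-1}{m-1}\Big)\gtrsim0.$$

*Proof:* For a fixed vector $0\le u\le w$ on $O$, use Lemma 3.2 with $\delta=\varepsilon$ and $t=\varepsilon^2\Lambda$. The additive error is at most $3\varepsilon\Lambda$. By (2), the failure probability is at most $\varepsilon^{-1}e^{-\tau/(4\varepsilon)}$.

For (a), apply this to all $m$ machines. For (b), condition on $V_i$ and apply it to the other $m-1$ machines, with $u^i$ restricted to $O\setminus(U_i\cup V_i)$.

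The vectors $(w-\theta)_+$ and $\varphi(z^A,\theta)$ are continuous and coordinatewise monotone in $\theta$, with total weight at most $\Lambda$. Hence $O(1/\varepsilon)$ values of $\theta$ approximate each family within $\varepsilon\Lambda$ in $\ell_1$. The vectors in (a) are differences of two such vectors.

Take a union bound over these values, the prefixes, and the choices of $E\cap K$. For (a), and for each single $i$ in (b), the failure probability is
$$\mathrm{poly}(k)\,(e/\varepsilon^4)^\tau e^{-\tau/(4\varepsilon)}=o(\varepsilon).$$
By Markov's inequality, with high probability at most $\varepsilon m$ indices fail. They change the average in (b) by at most $\varepsilon\Lambda$. ∎

**Lemma 3.6:** Add $s$ elements to a base $B$, with gains $a_1\ge\dots\ge a_s\ge\theta$. Suppose that each $o\in Y$ has marginal gain at most $a_{t+1}$ after $t<s$ additions, and at most $\theta$ after $s$ additions. If $x$ satisfies (1), then $\sum_t(a_t-\theta)\ge\sum_{o\in Y}\psi(x_o,\theta)$.

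*Proof:* For $u>\theta$, the additions with gain above $u$ leave all marginal gains in $Y$ at most $u$. Applying (1) to $\{o:x_o>u\}$ gives
$$\sum_{t:a_t>u}a_t\ge\sum_o(x_o-u)_+.$$
Multiply by $\theta/u^2$ and integrate over $u>\theta$. If $\theta=0$, let $u\downarrow0$ instead. ∎

From now on, put $Q=f(T_0)$, $\theta_*=Q/h$ and $z^i=z^{A_i}$.

**Lemma 3.7:** For each $1\le i\le m$, we have $z^i_o\le\theta_i$ for $o\in U_i$, and
$$f(T_i|C)\ge\sum_{o\in O}(w_o-z_o^i)+\sum_{o\in R}(z_o^i-\theta_i)_+,\tag{4}$$
$$Q\ge h\theta_i+\sum_{o\in U_i}\psi(w_o,\theta_i)+\sum_{o\in R}\psi(z^i_o,\theta_i).\tag{5}$$

*Proof:* Let $s$ be as in step 3, so that $a_{s+1}\le\theta_i\le a_s$. An unexamined element has marginal gain at most $a_{s+1}$ over $A_i$, which proves the first claim.

For (4), note that $\sum_O(w_o-z^i_o)\le f(\hat O|C)-f(\hat O|C\cup A_i)\le f(A_i|C)$. Moreover, the set $Y=\{o\in R:z_o^i>\theta_i\}$ satisfies
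$$z^i(Y)\le f(Y|C\cup A_i)\le f(T_i|C\cup A_i)+\theta_i|Y|.$$
Adding the two bounds gives (4).

For (5), Lemma 3.6 gives $\sum_{t\le s}(a_t-\theta_i)\ge\sum_{U_i}\psi(w_o,\theta_i)$. If $s=h+1$, this suffices, since $Q\ge f(G_i)$ and $z^i_o\le v_i(s)\le\theta_i$ on $R$. Otherwise, consider the convex function
$$\Phi(v)=\sum_{t\le s}a_t+(h-s)v+\sum_{o\in R}\psi(z_o^i,v).$$
Applying Lemma 3.6 to the central additions gives $Q\ge f(T_i(s'))\ge\Phi(v_i(s'))$ for $s'\in\{s,s+1\}$. By maximality of $s$, either $\theta_i=v_i(s)$ or $v_i(s)<\theta_i<v_i(s+1)$. Convexity gives $Q\ge\Phi(\theta_i)$, which implies (5). ∎

We now condition on the events of Lemmas 3.4 and 3.5. By (5), $\theta_i\le\theta_*$, so $f(T_i)\le Q+Q/h$. Lemma 3.4 gives $M\gtrsim Q$, and therefore
$$Q\gtrsim f(T_i)\ge f(T_i|C).\tag{6}$$

Define
$$\bar f=\frac1m\sum_{i=1}^mf(T_i|C),\qquad\Xi=\frac1m\sum_{i=1}^m\sum_{o\in U_i\cup R}(w_o-\theta_*)_+,$$
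$$\chi(p)=\max\{0.47,\ \ 0.525-0.42p,\ \ 0.355+0.49p(1-p)\}.$$

**Lemma 3.8:** For all $E$,
$$\bar f\ge\Xi\gtrsim\sum_{o\in O}(1-p_oq_o)(w_o-\theta_*)_+\ge\tfrac34(w(O)-Q),\tag{7}$$
$$0.47\bar f+0.53Q\gtrsim\sum_{o\in O}\big(\chi(p_o)-\tfrac2m\big)w_o.\tag{8}$$

*Proof of (7):* The first inequality follows from Lemma 3.7, and the last from $|O|\le h$. Put $u_o=(w_o-\theta_*)_+$. By (2), $\Xi\gtrsim\sum_ou_o(1-p_o(1-r_o))$. It remains to show that $\sum_ou_op_o(r_o-p_o)\gtrsim0$, which is trivial for $m=1$.

For $m\ge2$, element $o$ appears for $n_o-r_o$ indices in Lemma 3.5(b). That inequality therefore reads
$$\sum_ou_o\frac{n_o-1}{m-1}(r_o-p_o)\gtrsim0.$$
Multiply it by $1-1/m$ and add $1/m$ times Lemma 3.5(a).

*Proof of (8):* We may assume $m\ge2$. Add $0.47$ times (4), $0.36$ times (5), and the identity $0.17Q=0.17h\theta_*$. Then average over $i$.

By (2) and Lemma 3.5(b), we may replace $\mathbb 1[o\in R]$ by $p_o$ in the terms with $o\notin U_i$. This costs $O(\varepsilon)M+2w(O)/m$, because $\frac{n_o-1}{m-1}\ge p_o-\frac1m$ and each $o$ lies in only one $V_i$.

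Dropping the subscript $o$, each element then contributes at least $0.17\theta_*$ plus the average over $i$ of
$$0.36\theta_i+\begin{cases}\varphi(w,\theta_i)&\text{if }o\in U_i,\\ 0.47(w-z^i)+p\,\varphi(z^i,\theta_i)&\text{otherwise.}\end{cases}$$
For $\xi\ge0.47$, the definition of $\psi$ gives
$$\varphi(x,\theta)\ge c(\xi)x-\xi\theta,\qquad c(\xi)=0.83-0.36e^{-(\xi-0.47)/0.36}.$$
The function $c$ is increasing and concave. Use $\xi_1$ in the first case and $\xi_2$ in the second. Since $0\le z^i\le w$ and $0\le\theta_i\le\theta_*$, the contribution is at least $\Gamma w$, where
$$\Gamma=q\,c(\xi_1)+p\min\{0.47,\,p\,c(\xi_2)\},$$
provided that
$$q(\xi_1-0.36)+p(p\xi_2-0.36)_+\le0.17.\tag{9}$$
It remains to achieve $\Gamma\ge\chi(p)$.

For $p\le1/2$, take $\xi_1=0.36+0.17/q$ and $\xi_2=0.36/p$, with the second case absent if $p=0$. Then (9) holds and $\Gamma=q\,c(\xi_1)+p^2c(\xi_2)$. The first term is concave in $p$, and its endpoint values show that it is at least $0.525-0.42p$. The second term has second derivative $2c-2\xi_2c'+\xi_2^2c''\le1.66$. Direct evaluation gives these lower bounds:

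| $p$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\Gamma$ | 0.5252 | 0.4950 | 0.4801 | 0.4771 | 0.4798 | 0.4825 |

Between grid points, $\Gamma$ is at most $1.66/800<0.0021$ below its linear interpolation. So $\Gamma\ge0.475$ on $[0,0.4]$ and $\Gamma\ge0.4777$ on $[0.4,0.5]$. On these intervals, $0.355+0.49pq$ is at most $0.4726$ and $0.4775$ respectively.

For $p>1/2$, take $\xi_1=\xi_2=\xi=\min\{0.7,\ 0.53/(1-pq)\}$. The left side of (9) is
$$\max\{q(\xi-0.36),\ (1-pq)\xi-0.36\}\le0.17.$$
Concavity gives $c(\xi)\ge0.17+0.67\xi$ on $[0.53,0.7]$. Also $(1-pq)\xi\ge0.525$ and $1-pq\ge3/4$. Hence
$$\Gamma=\min\{q\,c(\xi)+0.47p,\ (1-pq)c(\xi)\}\ge\min\{0.47+0.055q,\ 0.479\}\ge\chi(p).\qquad∎$$

### C. Statement of main result

**Theorem 3.9:** Let $\tau=o(k/\log k)$, let $m\ge1$, and put
$$\rho_m=\max\{3/7,\ 0.47-2/m\},\qquad\rho_m'=\max\{6/17,\ 0.39-1/m\}.$$
D-GUARD runs in polynomial time and sends at most $k$ elements per machine. With high probability, the following hold simultaneously for all $E$ with $|E|\le\tau$.

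(i) If $E$ is given, rule (i) yields $f(W\setminus E)\ge(\rho_m-o(1))M_E$.

(ii) If $E$ is unknown, rule (ii) yields $\mathbb E_I[f(W\setminus E)]\ge(\rho_m-o(1))M_E$. The expectation is over the index $I$ only.

(iii) If $E$ is unknown and may depend on $W$, rule (iii) yields $f(W\setminus E)\ge(\rho'_m-o(1))M_E$.

In particular, for a fixed $E$, both cases of [1, Theorem 3.4] hold with factor $\rho_m-o(1)$.

*Proof:* **Cases 1 and 2.** By Lemma 3.4, rule (ii) has expected value
$$\mathbb E_I[f(W\setminus E)]\gtrsim\gamma f(C)+\gamma\bar f+(1-\gamma)Q.$$
Use (7) if $\gamma=4/7$, and (8) if $\gamma=0.47$. In both cases the right side is $\gtrsim\rho_m(f(C)+w(O))\gtrsim\rho_mM$. Rule (i) takes the best of the same sets.

**Case 3.** We first bound the value of any set whose remaining marginal gains are small. Let $T\subseteq G_i\cup P'$ for some $i$, and suppose that $f(e|T)\le v\le\theta_*$ for all $e\in P'$. Put $B=N\cup C\cup T$.

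Fix a machine $j$ with gains $a_1,a_2,\dots$, and let $A$ be the first $t$ elements of $G_j$. Then $f(A|B)\le tv+O(\varepsilon)M$. Indeed, Lemma 3.4 handles $A\cap E$, the elements of $H'\setminus E$ lie in $B$, and the rest lie in $P'$. Thus, for $Y\subseteq R\cup U_j$,
$$f(C)+w(Y)\le f(B)+tv+v|Y\cap R|+a_{t+1}|Y\setminus R|+O(\varepsilon)M.$$
Average over $0\le t<h$. The mean of $a_{t+1}$ is at most $f(G_j)/h\le\theta_*$. Choosing the best $Y$ and then averaging over $j$ gives
$$f(B)\gtrsim f(C)+\Xi+\sum_{o\in R}(\min\{w_o,\theta_*\}-v)_+-hv/2.\tag{10}$$

*Suppose $m\le26$.* Take $T=T_0$ and $v=\theta_*$. By (6) and (7), $f(B)\ge Q\gtrsim\Xi$. With (10) and (7),
$$\tfrac{17}6f(B)\gtrsim f(B)+\tfrac32Q+\tfrac13\Xi\gtrsim f(C)+Q+\tfrac43\Xi\gtrsim f(C)+w(O)\gtrsim M.$$
Lemma 3.4 completes this subcase.

*Suppose $m\ge27$.* We first compare $\tilde T$ with $\mathcal T$. Let $x$ be the chain weights of $T^J$ over $N\cup C$, with $T_0$ first and the additions in order. Then
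$$f(N\cup C\cup\tilde T)\ge f(N\cup C)+x(\tilde T),$$
and the right side has mean $\mathbb Ef(N\cup C\cup\mathcal T)$.

The weights vanish on $N$. By Lemma 3.4, they total $O(M)$ overall and $O(\varepsilon)M$ on $H\cap E$. By Lemma 3.1, the $\tau$ largest weights outside $H$ total $O(\varepsilon)M$, and the others are at most $4\varepsilon^6M/\tau$. Hoeffding's inequality shows that these others fall short of their mean by more than $\varepsilon\Lambda$ with probability $e^{-\Omega(\tau/\varepsilon^4)}$.

The weights and $\Lambda$ depend on $E$ only through $E\cap(H\cup K)$, which has $e^{O(\tau\log(1/\varepsilon))}$ possible values. By a union bound and Lemma 3.4, with high probability all $E$ satisfy
$$f(W\setminus E)\gtrsim0.164f(C)+\frac{0.226}J\sum_{t<J}f(N\cup C\cup T^t)+0.61f(T^J).\tag{11}$$

Write $w_o^-=\min\{w_o,\theta_*\}$, $w_o^+=w_o-w_o^-$ and $p'_o=\min\{p_o,0.112\}$. Apply (10) to $T^t$ with $v_t=f(T^{t+1})-f(T^t)$. We have $p_o(w_o^--v_t)_+\ge p_o'w_o^--0.112v_t$, so (7) and Lemma 3.5(a) give
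$$f(N\cup C\cup T^t)\gtrsim f(C)+\sum_o\big[(1-p_oq_o)w_o^++p'_ow_o^-\big]-0.612\,hv_t.$$
The $v_t$ sum to $f(T^J)-Q$, and $0.226\cdot0.612\,h/J\le0.61$. Hence (11) becomes
$$f(W\setminus E)\gtrsim0.39f(C)+0.61Q+0.226\sum_o\big[(1-p_oq_o)w_o^++p'_ow_o^-\big].$$
By (6), (8) and $Q=h\theta_*$,
$$0.61Q\gtrsim\sum_o\big[0.4625\,\chi(p_o)w_o+0.1475\,w_o^-\big]-w(O)/m.$$

We collect coefficients, leaving aside the term $-w(O)/m$.

- The coefficient of $w_o^+$ is $0.4625\chi(p_o)+0.226(1-p_oq_o)$. It is at least $0.39$ by the third term of $\chi$.
- The coefficient of $w_o^-$ is $0.4625\chi(p_o)+0.1475+0.226p'_o$. It is at least $0.39$ by the second term of $\chi$ if $p_o\le0.112$, and by the first term otherwise.

Therefore $f(W\setminus E)\gtrsim(0.39-1/m)(f(C)+w(O))$, and (2) completes the proof. ∎

## IV. Larger Numbers of Removals

When $E$ is given, longer messages allow any $\tau$. Their size can be far below $\tau$.

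**Theorem 4.1:** For all $\tau$ and $m$, there is a polynomial-time two-stage algorithm with messages of size $O(k\log(k+\tau)+\tau/m)$ that, with high probability, achieves value $0.545M_E$ for every given $E$.

*Proof:* In this proof, $\varepsilon$ is a small absolute constant and $C_0$ is large in terms of $\varepsilon$. Put $\kappa=\lfloor\varepsilon k\rfloor$ and $\Delta=k+\tau$. Each machine sends FILTER$(V_i,b,\varepsilon)$, where
$$b=\lceil C_0(\ln\Delta+\tau/(mk))\rceil.$$
The rule is GUARD$(\cdot,\kappa)$ followed by $3k$ greedy picks from the rest of the block, starting from the empty set. We take $L=4k$. Call a popular element *missed* if it is not sent.

**Step 1.** We show that, with high probability, every $E$ admits a set $O\subseteq V\setminus E$ with no missed element, $|O|\le k-2\kappa$, and $f(O)\gtrsim M$.

Suppose first that $m\le\Delta^{1+3/\varepsilon^2}$. A block examines at most $mbL$ elements in expectation, since each newly examined element belongs to it with probability $1/(mb)$. So the expected number of popular elements is at most $mbL/(3\varepsilon)$. The proof of Lemma 3.3(b) is conditional on the block contents. With Lemma 3.3(a), it shows that with high probability nothing is missed. Trimming an optimal solution gives $O$.

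Now let $m>\Delta^{1+3/\varepsilon^2}$. As in [15], extract $\tau+1$ disjoint greedy sets of size $\kappa$ successively from $V$. By Lemma 3.3, with high probability none of their elements is missed. One of these sets, $D$, avoids $E$, and every missed element has marginal gain at most $M/\kappa$ over $D$.

Order the sets of size at most $k$ by decreasing value, and let $O_E$ be the first one that avoids $E$. We use the skew Bollobás inequality [16]: a sequence of pairs $(X_j,Y_j)$ with $|X_j|\le k$, $|Y_j|\le\tau$, $X_j\cap Y_j=\emptyset$, and $X_i\cap Y_j\neq\emptyset$ for $i<j$, has length at most $\binom{k+\tau}k$. It follows that there are at most $\Delta^k$ distinct sets $O_E$.

Fix one of them and let $j=\lceil\varepsilon^2k\rceil$. Consider three events:

- At least $j$ of its elements share a machine with an earlier one. This has probability at most $2^k(k/m)^j$.
- Some $j$ of its elements on distinct machines are popular but not flagged. This has probability at most $2^ke^{-\varepsilon^2bj}$.
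- A machine holding one of its elements overflows. This has probability at most $2ke^{-bL/2}$.

Each bound is at most $\Delta^{-2k}$. So with high probability, every $O_E$ has fewer than $2j$ missed elements. Deleting them from $O_E\cup D$ costs $O(\varepsilon)M$, and trimming gives $O$.

**Step 2.** Put $O_1=O\cap P$. Every element of $O\setminus O_1$ is examined by less than a $3\varepsilon$ fraction of the blocks. By Markov's inequality, some block contains at most $\varepsilon^2k$ removed elements and examines chain weight at most $9\varepsilon M$ of $O\setminus O_1$. Delete these examined elements from $O$.

Let $N$ be the surviving part of this block's guard. By Lemma 3.1, its removed greedy picks have marginal value $O(\varepsilon)M$ over $N$.

Let $G^t$ be the block's first $t$ greedy picks, and $g_t=f(G^t)$. Put $n=k-\kappa-|O_1|$, so that $n\ge\kappa+|O\setminus O_1|$. Define
$$\gamma=1-1/e,\qquad\xi=\frac{\gamma n}{1-\gamma+\gamma n},\qquad F(X)=(1-\gamma)f(X)+\gamma f(X\cup O_1).$$
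Since $O\setminus O_1$ is unexamined, $f(G^t\cup O_1)\ge f(O)-n(g_{t+1}-g_t)$. Hence
$$F(G^t)\ge\gamma f(O)+\gamma n(g_t/\xi-g_{t+1}).$$

Let $J=\lceil2.06n\rceil$. Give each $0\le t<J$ weight $\xi^t$, give $J$ weight $\gamma n\xi^{J-1}$, and draw $Z$ proportionally to these weights. The preceding inequalities telescope, and $F(G^J)\ge g_J$ cancels the last term. Thus
$$\mathbb EF(G^Z)\ge\gamma\Pr[Z<J]\,f(O).$$
As $n\to\infty$, the law of $Z/n$ converges to the normalization of the density $e^{-x/(e-1)}$ on $[0,2.06]$ plus an atom $\gamma e^{-2.06/(e-1)}$ at $2.06$. Integration gives
$$\gamma\Pr[Z<J]\to0.5454\ldots,\qquad\mathbb EZ/n\to0.9976\ldots.$$

Lay intervals of lengths $\Pr[Z\ge t]$, $1\le t\le J$, end to end. Let $X$ contain the picks whose intervals meet a uniformly random shift of $\mathbb Z$. Then $|X|\le n$, the set $X$ has $O(k)$ possible values, and $\mathbb EF(X)\ge\mathbb EF(G^Z)$ by (1).

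Starting from $N\cup(X\setminus E)$, make $k-\kappa-n=|O_1|$ greedy additions from $P\setminus E$. The usual $1-1/e$ greedy bound gives value $\gtrsim F(X)$. The central machine tries every block, every $n$ and every $X$, and returns the best feasible result. For small enough $\varepsilon$, its value is at least $0.545M$. ∎

For $k^{1+\Omega(1)}\le\tau\le2^k$, this message size is optimal up to a factor $O(\log\log\tau)$, whatever constant factor is sought.

**Theorem 4.2:** For every $\rho\in(0,1)$ there are $c,C_1>0$ with the following property. Let $k\ge C_1$ and $C_1k\le\tau\le2^k$, and let
$$\ell\le\max\Big\{\frac\tau m,\ \frac{ck\ln(\tau/k)}{\ln\ln(\tau/k)}\Big\}.$$
Suppose that each $S_i\subseteq V_i$ has size at most $\ell$ and depends only on $V_i$, the restriction of $f$ to $V_i$, and possibly shared random bits. Then for some coverage function, with probability at least $1/2$, there is an $E$ with $|E|\le\tau$ such that every set of at most $k$ elements of $P\setminus E$ has value below $\rho M_E$.

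*Proof:* If $m\ell\le\tau$, take $f(X)=|X|$ on more than $\tau$ elements, and let $E=P$. Otherwise we may assume $\ell\ge k$. Put
$$s=\lceil7/\rho\rceil,\qquad v=\lceil k/s\rceil,\qquad d=\lceil160s^2\ell/k\rceil,\qquad\eta=\frac{\tau}{dm\ell}\le\frac1d.$$

Each of $8m\ell$ elements independently receives a vector with $s$ coordinates. A coordinate takes one of $v$ *common* values or one of $k$ *rare* values. There are three kinds of element:

- With probability $\eta$, it is a *needle*: all coordinates equal one uniform rare value.
- With probability $1/d$, it is *mixed*: its vector is uniform among those with exactly one rare coordinate.
- Otherwise it is *plain*: its vector is uniform among those with only common coordinates.

Let $f(X)$ count the coordinate–value pairs occurring in $X$. Any $k$ elements that are not needles have value at most $sv+k\le3k$.

Condition on the partition and on the algorithm's random bits. Fix a rare value $t$ and a machine with between $4\ell$ and $16\ell$ elements. Call an element $e$ of this machine *good* if:

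- $e$ is plain;
- no element on the machine has a coordinate equal to $t$; and
- at most $d$ others on the machine agree with $e$ in some coordinate, each of them plain and agreeing in only one coordinate.

By a union bound and Markov's inequality, $e$ fails to be good with probability at most
$$\frac2d+\frac{32\ell}{dk}+2\cdot\frac{16\ell s}{dv}+\frac{8\ell s^2}{v^2}<\frac12.$$
The last term is small because $\ell\le ck^2$. So the expected number of good elements that are not sent is at least $\ell$.

For a good $e$, exchange the value of $e$ with the value $t$ in each coordinate, throughout the machine. The restriction of $f$ is unchanged, and hence so is the message. The element $e$ becomes the machine's only needle of value $t$, and at most $d$ plain elements become mixed.

For fixed $e$, this map is at most $v^s$-to-one, and it multiplies the probability of a configuration by at least $(\eta/k)v^s(ds^2)^{-d}$. The image events for different $e$ are disjoint. Hence the machine holds an unsent needle of value $t$ with probability at least $\ell(\eta/k)(ds^2)^{-d}$.

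By Chebyshev's and Markov's inequalities, at least $m/2$ machines have the required size, except with probability $1/\ell$. Their events are conditionally independent, and for small $c$ and large $C_1$ their probabilities sum to at least
$$\frac{\tau}{2kd}(ds^2)^{-d}\ge5.$$
Thus at least $k/2$ rare values have an unsent needle, except with further probability $2e^{-5}$. The total number of needles exceeds $\tau$ with probability at most $8/d$.

Outside these events, let $E$ consist of the needles that were sent. Then $M_E\ge sk/2$, while every available solution has value at most $3k<\rho M_E$. Averaging over the random $f$ gives a fixed function with the stated property. ∎
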